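# On the Infinite Systems of Linear Inequalities for Which Hoffman's Theorem Holds

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine the compact sets of left-hand sides (rows) for which Hoffman's error bound holds, with one constant, for all consistent bounded right-hand sides. They are the sets that split into finitely many compact classes in such a way that positive dependence is decided by the classes alone. For any other compact set, some Lipschitz right-hand side admits no Hölder error bound. The structure does not depend on the dimension: for rows of norm at most 1 and Hoffman constant $\tau$, all positive dependences lie in a subspace of dimension at most $\tau^2$. For $C^2$ systems indexed by a compact manifold without boundary, we also determine when there is an error bound uniform over $C^2$-bounded residuals. A global square-root bound of this kind holds for an open dense set of left-hand sides, with no Slater condition.

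## 1. INTRODUCTION

Write $s^+=\max\{s,0\}$, let $\|\cdot\|$ be the Euclidean norm, and let $ax$ be the inner product of $a,x\in R^n$. A nonempty bounded set $C\subset R^{n+1}$ defines the system

$$ax\le b\qquad\text{for all }(a,b)\in C. \tag{I}$$

We always assume that its solution set $S$ is nonempty. Let $d(x)$ be the distance from $x$ to $S$, and let $H(x)=\sup_C(ax-b)^+$. We call the vectors $a$ the *rows*, and denote the set of rows by $A$.

THEOREM (Hoffman, 1952). *If $A$ is finite, there is a constant $\tau$, depending only on $A$, such that $d(x)\le\tau H(x)$ for all $x$.*

Hu and Wang (1989) gave two extensions to infinite systems, and showed by examples that some hypothesis is needed. In one extension the constant is still independent of the right-hand side: $\tau=1/\epsilon$ works if

$$\text{there are a unit vector }v\text{ and }\epsilon>0\text{ such that }av\ge\epsilon\text{ for all }a\in A. \tag{HW}$$

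This paper finds all compact sets of rows for which Hoffman's theorem holds, and a substitute for the theorem that applies to most smooth systems.

Theorem 1 is the classification. It shows in particular that (HW) is necessary when $A$ is connected. Theorem 2 bounds the structure of any set of rows of norm at most 1 in terms of $\tau$ alone, whatever the numbers of rows and unknowns. Theorem 3 treats $C^2$ systems indexed by a compact manifold without boundary. It gives a necessary and sufficient condition on the rows for a bound

$$d(x)\le\sigma H(x)^\alpha\,\|a(\cdot)x-b(\cdot)\|_{C^2}^{1-\alpha}$$

with $\sigma$ and $\alpha>0$ independent of $x$ and $b$. On a connected manifold the best exponent is $1$ or $1/2$, or there is no uniform bound at all.

The closest earlier work is that of Camacho, Cánovas, and Parra (2022). They express the best uniform constant of a continuous semiinfinite system as a supremum, possibly infinite, over subsystems. Their formula extends those known for finite systems [see Burke and Tseng (1996) and Peña, Vera, and Zuluaga (2021)]. It is our starting point and appears as Lemma 2. Gugat (2000) gives conditions for Lipschitz and Hölder bounds for an individual system without a Slater point. Li et al. (2018) and Basu and Mohammad-Nezhad (2022) obtain explicit Hölder exponents for semialgebraic data. Their bounds hold on bounded sets, with constants that depend on the right-hand side.

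## 2. NOTATION AND PRELIMINARIES

Closing $C$ changes neither $S$ nor $H$. We therefore take $A$ to be compact, and we exclude the trivial case $A=\{0\}$.

Let $\tau(A)\le\infty$ be the least constant such that $d\le\tau(A)H$ for every consistent system (I) with set of rows $A$.

A *positive dependence* is a nonempty finite family of rows having a vanishing linear combination with all coefficients positive. A set of rows is *pointed* if it contains no positive dependence, that is, if its convex hull misses the origin. By Zorn's lemma, every pointed set lies in a maximal one.

Let $P_L$ denote the orthogonal projection on a subspace $L$.

LEMMA 1. *Let $C$ be compact and $0<\eta<H(x)$. Let $x_\eta$ be the point of $\{H\le\eta\}$ nearest to $x$. Then*

$$x-x_\eta=\sum_{i=1}^n\lambda_ia_i,\qquad\lambda_i\ge0,\quad(a_i,b_i)\in C,\quad a_ix_\eta=b_i+\eta .$$

*Moreover, $\|x-x_\eta\|\to d(x)$ as $\eta\to0$.*

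*Proof.* Since $H(x_\eta)=\eta>\min H$, the normal cone of $\{H\le\eta\}$ at $x_\eta$ is generated by $\partial H(x_\eta)$. This subdifferential is the convex hull of the active rows [Hiriart-Urruty and Lemaréchal (1993, Chapter VI)]. Carathéodory's theorem gives the representation. Finally, $\|x-x_\eta\|\le d(x)$, and every cluster point of $x_\eta$ as $\eta\to0$ lies in $S$. ∎

LEMMA 2. *$\tau(A)$ is the least $\tau$ such that*

$$\sum\lambda_i\le\tau\Big\|\sum\lambda_ia_i\Big\| \tag{1}$$

*for every finite pointed family of rows $a_i$ and all $\lambda_i\ge0$.*

*Proof.* Assume (1), and apply Lemma 1 with $h=x-x_\eta$. The rows $a_i$ are pointed, since $a_i(x_\eta-y)\ge\eta$ for $y\in S$. Also $a_ih\le H(x)$. Hence
$$\|h\|^2\le H(x)\sum\lambda_i\le\tau H(x)\|h\|,$$
and $d(x)\le\tau H(x)$ follows as $\eta\to0$.

Conversely, let $\tau(A)<\infty$ and let $J$ be nonempty, finite, and pointed. Choose $w$ with $aw\le-1$ on $J$. Put $b=-1$ on $J$ and $b=\|a\|\|w\|$ on the other rows. Then $w\in S$ and $H(0)=1$, so some $y\in S$ has $\|y\|\le\tau(A)$. Now $\sum\lambda_i\le-(\sum\lambda_ia_i)y$ gives (1) with $\tau=\tau(A)$. ∎

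Next we decompose positive dependences into layers, as in the theory of positive bases [Reay (1965)]. A *circuit modulo* a subspace $V$ is a set of rows $c_0,\dots,c_s$, $s\ge1$, whose projections $\bar c_i$ on $V^\perp$ satisfy exactly one linear relation up to scaling, namely

$$\sum p_i\bar c_i=0,\qquad p_i>0,\quad\sum p_i=1 .$$

Its *cost* is $Q=\sum(1-p_i)^2/p_i$. The Cauchy–Schwarz inequality gives $Q\ge s^2$. By adding a multiple of the relation, we can write any vector in the span of the $\bar c_i$ as a nonnegative combination of them with at least one zero coefficient.

A *chain* is a sequence $\Gamma_1,\dots,\Gamma_k$ in which $\Gamma_j$ is a circuit modulo $L_{j-1}$, where $L_0=\{0\}$ and $L_j=L_{j-1}+\operatorname{span}\Gamma_j$. A nonnegative combination of the rows of a chain is *reduced* if it omits a row of each $\Gamma_j$. Working down from $j=k$, we see that every vector of $L_k$ is a reduced combination. The rows of $\Gamma_j,\dots,\Gamma_k$ that occur in a reduced combination are linearly independent modulo $L_{j-1}$.

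LEMMA 3. *If all rows have norm at most 1, then the costs of any chain satisfy $Q_1+\dots+Q_k\le\tau(A)^2$.*

*Proof.* Let $W_j=L_j\cap L_{j-1}^\perp$. We construct a reduced combination $y=y_k+\dots+y_1$, in that order. The term $y_j$ uses the rows of $\Gamma_j$ and has coefficient sum $\Lambda_j$.

Suppose that $y_k,\dots,y_{j+1}$ have been chosen, and let $q$ be the projection of their sum on $W_j$. Let $\Gamma_j=\{c_0,\dots,c_s\}$. Define $w_i\in W_j$ by $\bar c_lw_i=1$ for $l\ne i$. Then $\bar c_iw_i=1-1/p_i$, so $\|w_i\|\ge(1-p_i)/p_i$. The vector $\sum p_iw_i$ is orthogonal to every $\bar c_l$, and so it is zero. Averaging with the weights $p_i$, we find an $i$ with

$$\|w_i\|^2-2qw_i\ge Q_j .$$

Write $w_i-q=\sum\lambda_l\bar c_l$ with $\lambda\ge0$ and some $\lambda_l=0$, and put $y_j=\sum\lambda_lc_l$. Since $\bar c_lw_i\le1$ for all $l$, we have $\Lambda_j\ge(w_i-q)w_i$. The remaining terms of $y$ lie in $L_{j-1}$, so $P_{W_j}y=w_i$. Therefore

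$$2\Lambda_j-\|P_{W_j}y\|^2\ge Q_j .$$

The rows used in $y$ are linearly independent, hence pointed. Summing over $j$ and using (1), we get
$$\sum Q_j\le2\tau(A)\|y\|-\|y\|^2\le\tau(A)^2 .\qquad∎$$

## 3. THE MAIN RESULTS

THEOREM 1. *For a compact set of rows $A$, the following are equivalent.*

(a) *$\tau(A)<\infty$.*

(b) *Whenever $L$ is the span of a positive dependence, $A\cap L$ is open in $A$.*

(c) *$A$ has finitely many maximal pointed subsets, and each satisfies* (HW).

(d) *$A$ can be partitioned into finitely many compact classes so that whether a set of rows is pointed depends only on which classes it meets.*

(e) *Every consistent system $ax\le b(a)$, $a\in A$, with $b$ Lipschitz satisfies near each solution a bound $d\le\sigma H^\alpha$, for some $\sigma,\alpha>0$.*

*If these conditions fail, then for every nondecreasing $\psi:(0,1]\to(0,\infty)$ there are a Lipschitz function $b\ge0$ and a unit vector $u$ such that*

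$$d(\delta u)=\delta\quad\text{and}\quad H(\delta u)\le\psi(\delta)\qquad\text{for }0<\delta\le1. \tag{2}$$

*Proof.* (a) ⇒ (c). Let $M$ be a maximal pointed set, and let $z$ be the point of least norm in its closed convex hull. By Lemma 2, $\|z\|\ge1/\tau(A)$. The vector $v_M=z/\|z\|^2$ satisfies

$$\|v_M\|\le\tau(A),\qquad av_M\ge1\ \text{ on }M,\qquad av_M\le0\ \text{ on }A\setminus M. \tag{3}$$

The last inequality follows from maximality. Thus $M$ satisfies (HW). If $M\ne M'$, then $|a(v_M-v_{M'})|\ge1$ for some row $a$. So the vectors $v_M$ are bounded and uniformly separated, and there are only finitely many.

(c) ⇒ (d). By maximality, each maximal pointed set has the form
$$\{a\in A:av\ge\epsilon\}=\{a\in A:av>0\},$$
so it is both open and closed in $A$. Put two rows in the same class when they belong to the same maximal pointed sets. A set is pointed exactly when it lies in a maximal pointed set, and (d) follows.

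(d) ⇒ (a). Every pointed set lies in a pointed union of classes. There are finitely many such unions, and each has a compact convex hull that misses the origin. Apply Lemma 2.

(b) ⇒ (a). Suppose that $\tau(A)=\infty$. By Lemma 2 and Carathéodory's theorem, there are pointed families $a_0^k,\dots,a_n^k$ with convex combinations tending to zero. Along a subsequence, the rows converge to limits $a_i$ and the weights to limits $p_i$. Let $I=\{i:p_i>0\}$. The rows $a_i$, $i\in I$, form a positive dependence. Let $L$ be their span.

By (b), $a_i^k\in L$ for $i\in I$ and large $k$. The maps $\lambda\mapsto\sum_I\lambda_ia_i^k$ from $R^I$ to $L$ thus converge to a surjection whose kernel contains the positive vector $(p_i)_{i\in I}$. For large $k$ their kernels also contain a positive vector. This contradicts pointedness.

Clearly (a) implies (e), while (2) with $\psi(\delta)=e^{-1/\delta}$ contradicts (e). It remains to prove (2) when (b) fails.

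In that case there are a positive dependence $Z$ with span $L$, and rows $a_j\notin L$ converging to a point of $L$. Put $P=P_{L^\perp}$ and $q_j=Pa_j$. After passing to a subsequence, we may assume that $q_j/\|q_j\|\to u$ and $\|q_j\|\le\psi(1/j)$. Define

$$b(a)=\min\Big\{\|Pa\|,\ \inf_j\big(\|q_j\|/j+\|Pa-q_j\|\big)\Big\}.$$

This function is nonnegative and 1-Lipschitz, and it vanishes on $Z$. Hence $0\in S\subset L^\perp$. For $y\in S$ we have $q_jy=a_jy\le\|q_j\|/j$, and so $uy\le0$. Thus $d(\delta u)=\delta$.

For $\delta\le1$ and any row $a$, we have $\delta au\le\|Pa\|$ and $\delta au\le\delta\|q_j\|+\|Pa-q_j\|$. Therefore
$$H(\delta u)\le\sup_j(\delta-1/j)^+\|q_j\|\le\psi(\delta).\qquad∎$$

COROLLARY 1. *If $A$ is compact and connected, then $\tau(A)<\infty$ if and only if* (HW) *holds.*

*Proof.* In (d) there can be only one class. A single nonzero row is pointed, so $A$ is pointed, and compactness gives (HW). The converse is Hu and Wang's theorem. ∎

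We now show that the structure in Theorem 1 is controlled by the Hoffman constant alone. This applies to finite matrices as well.

THEOREM 2. *Let $A$ be a compact set of rows of norm at most 1, with $\tau=\tau(A)<\infty$. Let $L$ be the span of all its positive dependences. Then, whatever the value of $n$:*

(i) *$\dim L\le\tau^2$.*

(ii) *If $A\not\subset L$, there is a unit vector $v\perp L$ with $av\ge1/\tau$ for all $a\in A\setminus L$.*

(iii) *$A$ has at most $e^{9\tau^2}$ maximal pointed subsets.*

(iv) *At most $1+(5\tau^5)^\tau$ classes are needed in Theorem* 1(d).

*Proof.* Note that $\tau\ge1$ by (1). Every maximal pointed set contains $A\setminus L$. Choose a finite set $A'\subset A\cap L$ that positively spans $L$ and that contains, for any two maximal pointed sets, a row lying in just one of them.

If $V$ is a proper subspace of $L$, the rows of $A'\setminus V$ have a positive relation modulo $V$. A relation with minimal support is a circuit modulo $V$. So there is a chain $\Gamma_1,\dots,\Gamma_k$ in $A'$ with $L_k=L$, in which each $\Gamma_j$ has the *largest* cost among the circuits of $A'$ modulo $L_{j-1}$. Let $\Gamma_j$ have $s_j+1$ rows and cost $Q_j$.

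(i) By Lemma 3, $\dim L=\sum s_j\le\sum Q_j\le\tau^2$.

(ii) Let $y$ be a convex combination of rows outside $L$, and write $-P_Ly$ as a reduced combination. The rows of these two combinations together form a pointed set, because every positive dependence lies in $L$. By (1), $\|y-P_Ly\|\ge1/\tau$. Take $v$ in the direction of the point of least norm in the closed convex hull of $P_{L^\perp}(A\setminus L)$.

(iii) Let $a\in A'$, and write $-a$ as a reduced combination. Let $R_j$ be the sum of its coefficients on $\Gamma_j,\dots,\Gamma_k$, with $R_{k+1}=0$. If $R_j>0$, the corresponding rows together with $a$ form a circuit modulo $L_{j-1}$, in which $a$ has weight $1/(1+R_j)$. The cost of this circuit is at least $R_j^2/(1+R_j)\ge R_j-1$. By the choice of $\Gamma_j$, we have in all cases

$$1+R_j\le Q_j+2\le3Q_j .$$

Define
$$K=\{w\in L:\ |cw|\le1/(18Q_j^2)\text{ for all }j\text{ and all }c\in\Gamma_j\}.$$
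For $w\in K$ and $a\in A'$,

$$|aw|\le\sum_j\frac{R_j-R_{j+1}}{2(1+R_j)^2}\le\frac12\int_0^{R_1}\frac{dR}{(1+R)^2}<\frac12 .$$

By (3) and the choice of $A'$, the translates $P_Lv_M+K$ are pairwise disjoint.

We count them by the Gaussian argument used for the dual Sudakov inequality [Ledoux and Talagrand (1991, Section 3.3)]. Let $\gamma$ be the standard Gaussian measure on $L$. Since $K$ is symmetric,
$$\gamma(v+K)=e^{-\|v\|^2/2}\int_K\cosh(vw)\,d\gamma(w)\ge e^{-\|v\|^2/2}\gamma(K).$$
So there are at most $e^{\tau^2/2}/\gamma(K)$ maximal pointed sets.

Šidák's (1967) inequality says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The slab belonging to $c\in\Gamma_j$ has measure at least $1/(23Q_j^2)$. Since $s_j+1\le2\sqrt{Q_j}$, and $\log(23Q^2)\le4\sqrt Q$ for $Q\ge1$, Lemma 3 gives

$$-\log\gamma(K)\le\sum_j(s_j+1)\log(23Q_j^2)\le8\sum_jQ_j\le8\tau^2 .$$

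This proves (iii).

(iv) Use the classes from the proof of Theorem 1. The rows outside $L$ lie in one class. By (3), rows in different classes are at distance at least $1/\tau$.

For $0\ne a\in A\cap L$, write $-a$ as a reduced combination of $s$ rows. These rows and $a$ form a circuit modulo $\{0\}$, so $s\le\tau$ by Lemma 3. By (1), the coefficients sum to at most $\tau$. Rounding them down to multiples of $1/(2\tau^2)$ changes the vector by less than $1/(2\tau)$. Hence rows with the same rounding lie in the same class. The chain has at most $2\tau^2$ rows, so there are at most $(1+2\tau^2\cdot2\tau^3)^\tau\le(5\tau^5)^\tau$ roundings. ∎

By Theorem 1, a connected family of rows that violates (HW) has Lipschitz right-hand sides with arbitrarily poor error bounds. For most smooth families, a bound on second derivatives restores a uniform estimate.

Let $T$ be a compact smooth manifold without boundary, with a fixed Riemannian metric. Its components may have different dimensions, and isolated points are allowed. Let $p$ be the number of components of positive dimension. Consider

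$$a(t)x\le b(t)\qquad\text{for all }t\in T, \tag{II}$$

where $a\not\equiv0$ and $b$ are of class $C^2$. The *residual* is $r_x=a(\cdot)x-b(\cdot)$, and $\|r\|_{C^2}=\max_T(|r|+\|\nabla r\|+\|\nabla^2r\|)$. For fixed $a$, the best bound that is uniform in the right-hand side is

$$\omega(\epsilon)=\sup\{d(x):\ b\text{ consistent},\ x\in R^n,\ \|r_x\|_{C^2}\le1,\ H(x)\le\epsilon\}.$$

Let $J(t)$ be the span of $a(t)$ and its first derivatives at $t$. Call a subspace *forced* if it can be obtained from $\{0\}$ by zero or more steps of the following kind: choose a nonempty finite set $Z\subset T$ such that $\sum_Z\mu_za(z)\in L$ for some $\mu_z>0$, and replace $L$ by $L+\sum_ZJ(z)$. Our condition is:

$$\text{for every forced }L,\text{ the set }T_L=\{t:J(t)\subset L\}\text{ is open}. \tag{R}$$

Each $T_L$ is closed, so (R) says that it is a union of components.

Call $a$ *nondegenerate* if $\sum_ZJ(z)=R^n$ whenever the rows $a(z)$, $z\in Z$, form a positive dependence. In that case no subspace other than $\{0\}$ and $R^n$ is forced, and $T_{\{0\}}$ is empty. So nondegeneracy implies (R).

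THEOREM 3. *Let $T$ and $a$ be as above.*

(i) *If* (R) *holds, there is a constant $\sigma$, depending only on $T$ and $a$, such that*

$$d(x)\le\sigma H(x)^\alpha\|r_x\|_{C^2}^{1-\alpha} \tag{4}$$

*for all consistent $b\in C^2(T)$ and all $x\in R^n$. Here $\alpha=2^{-\min\{n,p\}}$. If $a$ is nondegenerate, (4) holds with $\alpha=1/2$.*

(ii) *If* (R) *fails, then $\inf_{\epsilon>0}\omega(\epsilon)>0$.*

(iii) *If $\tau(a(T))=\infty$, then $\omega(\epsilon)\ge c\sqrt\epsilon$ for some $c>0$ and all small $\epsilon$.*

*Proof.* (i) Suppose that (4) fails for every $\sigma$. Scaling $x$ and $b$ together, we obtain a sequence of pairs $(x,b)$ with
$$\|r_x\|_{C^2}=1,\qquad\epsilon=H(x)\in(0,1],\qquad d(x)/\epsilon^\alpha\to\infty .$$
We suppress the index of the sequence and pass to subsequences freely.

For each pair, apply Lemma 1 with $\eta$ so small that $h=x-x_\eta$ has norm at least $d(x)/2$. Then $h=\sum_{i=1}^n\lambda_ia(t_i)$, and we may assume that $t_i\to z_i$. The nonnegative function $b+\eta-a(\cdot)x_\eta$ vanishes at $t_i$, and so does its gradient. Hence

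$$a(t_i)h=r_x(t_i)-\eta,\qquad\nabla(ah)(t_i)=\nabla r_x(t_i).$$

A nonnegative $C^2$ function $g$ on $T$ satisfies $\|\nabla g\|^2\le2g\max\|\nabla^2g\|$. This is Glaeser's (1963) inequality, and it follows from Taylor's formula along geodesics. Applying it to $g=\epsilon-r_x$, we get

$$y_i:=\epsilon-a(t_i)h\ge0,\qquad\|\nabla(ah)(t_i)\|^2\le2y_i . \tag{5}$$

Suppose that we have a forced subspace $L$ and an exponent $\beta\in[\alpha,1]$ with

$$\|P_Lh\|=O(\epsilon^\beta). \tag{6}$$

We start with $L=\{0\}$ and $\beta=1$, and show how to enlarge $L$.

Put $h'=h-P_Lh$. Then $\|h'\|/\epsilon^\beta\to\infty$, so $L\ne R^n$. Let $I=\{i:z_i\notin T_L\}$. By (R), the rows $a(t_i)$ with $i\notin I$ eventually lie in $L$. Thus $h'=P_{L^\perp}\sum_I\lambda_ia(t_i)$, and $\Lambda=\sum_I\lambda_i$ is positive. By (6), $a(t_i)h'=-y_i+O(\epsilon^\beta)$. Multiplying by $\lambda_i$ and summing over $I$ gives

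$$\|h'\|^2+\sum_I\lambda_iy_i=O(\Lambda\epsilon^\beta). \tag{7}$$

In particular, $\|h'\|/\Lambda=O(\epsilon^\beta/\|h'\|)\to0$. Let $\mu_i=\lim\lambda_i/\Lambda$ and $I_+=\{i\in I:\mu_i>0\}$. Then $\sum_{I_+}\mu_ia(z_i)\in L$, and so

$$L'=L+\sum_{i\in I_+}J(z_i)$$

is forced. It is strictly larger than $L$, by the definition of $I$.

For $i\in I_+$, (7) gives $y_i=O(\epsilon^\beta)$. By (5),

$$a(t_i)h=O(\epsilon^\beta),\qquad\nabla(ah)(t_i)=O(\epsilon^{\beta/2}).$$

By (R), the rows $a(t_i)$, $i\in I_+$, and their partial derivatives in fixed charts eventually lie in $L'$. Their limits, together with a basis of $L$, span $L'$. Hence $\|P_{L'}h\|$ is at most a fixed multiple of the largest absolute inner product of $h$ with these rows, derivatives, and basis vectors. So (6) holds for $L'$ with exponent $\beta/2$. If all the points $z_i$, $i\in I_+$, are isolated, there are no derivatives, and we keep the exponent $\beta$.

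Each halving raises $\dim L$ and adds a component of positive dimension to $T_L$. There are therefore at most $\min\{n,p\}$ halvings, and the exponent never falls below $\alpha$. The enlargement can thus be repeated indefinitely, which is impossible in $R^n$. If $a$ is nondegenerate and $\alpha=1/2$, the first enlargement already gives (6) with $L=R^n$, again a contradiction.

(ii) We first note why forced subspaces are so named. Let $b\ge0$ be a $C^2$ function that vanishes at all the points used to construct a forced subspace $L$. Then

$$0\in S\subset L^\perp. \tag{8}$$

Indeed, suppose that $y\in S$ is orthogonal to the current subspace, and let $Z$ be the set used in the next step. Then $a(z)y\le0$ on $Z$ and $\sum\mu_za(z)y=0$, so $a(z)y=0$ on $Z$. Both $b$ and $b-a(\cdot)y$ attain their minimum at each $z\in Z$. Hence $\nabla(ay)(z)=0$, so $y\perp J(z)$. Now (8) follows by induction.

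Let $L$ be forced, with $T_L$ not open. There are $t_0\in T_L$ and $t_k\to t_0$ with $a(t_k)\notin L$; for if all rows near a point lie in $L$, so do their derivatives. Let $Z\subset T_L$ consist of $t_0$ and the points used to construct $L$.

Choose a smooth function $b_0\ge0$ that vanishes exactly on $Z$ and has positive definite Hessian at the nonisolated points of $Z$. For $h\perp L$, the function $a(\cdot)h$ and its gradient vanish on $Z$. After multiplying $b_0$ by a constant, we therefore have $|a(\cdot)h|\le b_0$ for all unit vectors $h\perp L$.

Take a chart centered at $t_0$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals 0 on the unit ball and 1 outside the ball of radius 2. For large $k$, put $b_k(t)=b_0(t)\chi(t/\|t_k\|)$ in the chart, and $b_k=b_0$ elsewhere. Since $b_0(t)=O(\|t\|^2)$ and $\nabla b_0(t)=O(\|t\|)$, the functions $b_k$ are bounded in $C^2$ and converge uniformly to $b_0$. They are nonnegative and vanish on $Z\cup\{t_k\}$.

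Consider the system with right-hand side $b_k$, and let $h_k$ be the unit vector in the direction of $P_{L^\perp}a(t_k)$. By (8) and the inequality at $t_k$, every solution $y$ has $h_ky\le0$. So $d(h_k)=1$, whereas $H(h_k)\le\max(b_0-b_k)\to0$. The residuals are bounded in $C^2$, and a fixed rescaling proves (ii).

(iii) By Theorem 1 and compactness, there are a positive dependence $a(z)$, $z\in Z_0$, with span $V$, and points $t_k\to t_0$ with $a(t_0)\in V$ and $a(t_k)\notin V$. Put $Z=Z_0\cup\{t_0\}$. The subspace $L=\sum_ZJ(z)$ is forced in two steps.

If $L=V$, then (R) fails and (ii) applies. Otherwise, take a unit vector $h\in L\cap V^\perp$. Take a smooth right-hand side $b_0\ge0$ that vanishes exactly on $Z$, with positive definite Hessian at its nonisolated zeros. Since $a(\cdot)h$ vanishes on $Z$, we have $|a(\cdot)h|\le\kappa\sqrt{b_0}$ for some $\kappa$. By (8), $d(\delta h)=\delta$, while

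$$H(\delta h)\le\max\big(\delta\kappa\sqrt{b_0}-b_0\big)\le\kappa^2\delta^2/4 .$$

The residuals are bounded in $C^2$ for $0<\delta\le1$, and (iii) follows. ∎

COROLLARY 2. *In Theorem 3, let $T$ be connected and let the rows span $R^n$. Then exactly one of the following holds as $\epsilon\to0$.*

(1) *$a(T)$ satisfies* (HW), *and $\omega(\epsilon)$ has exact order $\epsilon$.*

(2) (HW) *fails, $a$ is nondegenerate, and $\omega(\epsilon)$ has exact order $\sqrt\epsilon$.*

(3) *$a$ is degenerate, and $\omega(\epsilon)$ does not tend to zero.*

*Proof.* In case (1) there is no positive dependence. The upper bound is Hu and Wang's theorem, and $b\equiv-\epsilon$, $x=0$ gives the lower bound. Case (2) follows from Corollary 1 and Theorem 3(i), (iii). In case (3), some forced $L\ne R^n$ has $T_L$ nonempty. Since $T_L\ne T$ and $T$ is connected, (R) fails. ∎

COROLLARY 3. *For $T$ as in Theorem 3, the nondegenerate maps form an open dense subset of $C^2(T,R^n)$. If $a$ is of class $C^\infty$, then $a(\cdot)-u$ is nondegenerate for almost every $u\in R^n$. For each nondegenerate map, (4) holds with $\alpha=1/2$.*

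*Proof.* Let $a$ be of class $C^\infty$. For $q\ge1$, map the product of $T^q$ and the open simplex to $R^n$ by $(t,\mu)\mapsto\sum\mu_ia(t_i)$. By Sard's theorem, almost every $u$ is a regular value of all these maps. At a preimage of such a $u$, the differences $a(t_i)-a(t_j)$ and the derivatives of $a$ at the $t_i$ span $R^n$. So $a-u$ is nondegenerate. Density follows by smooth approximation.

For openness, let degenerate maps $a^k$ converge to $a$. By Carathéodory's theorem, each has a positive dependence on at most $n+1$ points, and a unit vector orthogonal to its rows and derivatives at those points. Pass to limits of the points, weights, and unit vectors, and discard the points of weight zero. This shows that $a$ is degenerate. ∎

REMARKS. For finite $T$, (R) is automatic and $p=0$, so Theorem 3(i) contains Hoffman's theorem.

The sufficient conditions also apply to smooth images of $T$. For instance, $(\cos\theta_1,\dots,\cos\theta_m)$ maps a torus onto the box $[-1,1]^m$, and composition with this map is bounded in the $C^2$ norms. So for rows $a$ of class $C^\infty$ on an interval or a box, (4) holds with $\alpha=1/2$ for almost every translate $a-u$. We have proved necessity only for manifolds without boundary, and only for the $C^2$ norm.

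The enlargement of $L$ is a form of facial reduction [Borwein and Wolkowicz (1981)]. Repeated square roots occur, for a fixed system, in Wang and Pang (1994) and Sturm (2000). Here the constant must serve for all right-hand sides, so the active points move, and (R) is what makes this possible. Openness conditions resembling Theorem 1(b) occur in the study of metric projections in spaces of continuous functions [Blatter, Morris, and Wulbert (1968)].

Both counterexamples of Hu and Wang contain the rows $(0,0,\pm1)$, together with rows that approach their span without lying in it. By Theorem 1, every failure of Hoffman's theorem for a compact set of rows has this form.

The following examples concern the sharpness of Theorems 2 and 3.

EXAMPLE 1. For $A=\{\pm e_1,\dots,\pm e_n\}$, Lemma 2 gives $\tau=\sqrt n$. Here $\dim L=\tau^2$, and there are $2^{\tau^2}$ maximal pointed sets. So Theorem 2(i) is exact, and (iii) is exact up to the constant in the exponent. We do not know the exact order in (iv).

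EXAMPLE 2. Let $T$ be the circle. The rows $(1,\cos t,\sin t)$ belong to case (1) of Corollary 2.

The rows $(\cos t,\sin t,\dots,\cos kt,\sin kt)$ belong to case (2). Their mean is zero, so (HW) fails. The normalized weights of a positive dependence reproduce the mean of every trigonometric polynomial of degree at most $k$. Testing on $\prod_Z(1-\cos(t-z))$ shows that $|Z|\ge k+1$. A trigonometric polynomial of degree at most $k$ with $k+1$ double zeros vanishes, which gives nondegeneracy.

The rows $(\cos t,\sin t,\cos3t,\sin3t)$ belong to case (3), since $a(0)+a(\pi)=0$ and $J(0)+J(\pi)$ has dimension 2.

EXAMPLE 3. Let $T$ consist of $p=n$ circles, put $x_0=0$, and consider

$$x_j\sin t-x_{j-1}\cos t\le1-\cos t\qquad\text{for all }t,\quad j=1,\dots,n.$$

The space $J(t)$ is constant on each circle, so (R) holds. The $j$th family is equivalent to $x_j^2+(1-x_{j-1})^2\le1$, so $S=\{0\}$. For $0<\delta<1$, take $x_j=\delta^{2^{n-j}}$. Only the first family is violated. We have $H(x)\le\delta^{2^n}$ and $d(x)\ge\delta$, and the residuals are bounded in $C^2$. Thus the exponent in Theorem 3(i) cannot be improved in general, although particular disconnected systems do better.

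## 4. APPLICATIONS TO SEMIINFINITE LINEAR PROGRAMMING

Consider the problem of minimizing $cx$ subject to (II), and suppose that its value $v^*$ is finite. Cutting-plane and discretization methods produce points $x^k$ with $H(x^k)\le\delta_k$ and $cx^k\le v^*$. Hu and Wang derived a stopping test for such methods under (HW). Suppose instead that $a$ is nondegenerate. Comparing $x^k$ with the nearest feasible point, we obtain

$$0\le v^*-cx^k\le\|c\|\,d(x^k)\le\sigma\|c\|\big(\delta_k\|r_{x^k}\|_{C^2}\big)^{1/2}.$$

This test needs no strictly feasible point, and the same $\sigma$ serves for every consistent $C^2$ right-hand side.

If $T$ is the circle and $x$ satisfies the inequalities on a grid of mesh $\rho$, linear interpolation gives $H(x)\le\rho^2\|r_x\|_{C^2}/8$. For nondegenerate $a$, therefore,

$$d(x)\le\sigma\rho\,\|r_x\|_{C^2}/\sqrt8 .$$

Still (2001) obtains rates for discretization under constraint qualifications. Without one, first order is the best possible. To see this, take $a(t)=(\cos t,\sin t)$ and $b(t)=\sin^2t$, so that $S=\{0\}$. The point $(0,\sin\rho)$ satisfies the inequalities at all multiples of $\rho=\pi/k$, $k\ge2$.

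Finally, in the setting of Theorem 2, feasibility can always be restored within one fixed subspace of dimension at most $\tau^2+1$. A step of length at most $\tau H(x)$ in $L$ satisfies the inequalities whose rows lie in $L$. The others, if there are any, are then violated by at most $(1+\tau)H(x)$. A step of length $\tau(1+\tau)H(x)$ along $-v$ removes these violations and does not affect the first group. So for every consistent right-hand side and every $x$, the set $x+L+Rv$ contains a solution within distance $\tau(\tau+2)H(x)$ of $x$. The single direction $v$ of Hu and Wang corresponds to $L=\{0\}$.
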